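\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Vol}{\operatorname{Vol}}

\title[Generic convergence of Backtracking gradient descent]{A sharp smoothness threshold for the generic convergence of Backtracking gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong and Nguyen proved that, for a $C^1$ function with at most countably many critical points, every Backtracking gradient descent sequence converges or tends to infinity. This covers most $C^2$ functions. When the gradient is only H\"older continuous, however, their hypothesis fails on an open set of functions. We determine how much smoothness is needed for their conclusion to hold for most functions.

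{\bf Theorem.} Let $m\geq 2$ and $\gamma_m=(m-2)/(m+1)$. (1) Suppose that $f:\R^m\to\R$ has a locally $\gamma$-H\"older gradient, with $\gamma>\gamma_m$. Then for almost all $(b,d)\in\R^{2m}$, every Backtracking gradient descent sequence for $f(x)+\sum_i(b_ix_i+d_ix_i^2)$ converges to a critical point or tends to infinity. (2) If $0<\gamma<\gamma_m$, there is a non-empty open set of $C^{1,\gamma}$ functions, each of which has a bounded Backtracking gradient descent sequence that does not converge.

Above the threshold we also show that the exceptional functions have infinite codimension, and we obtain a generic error bound for the iterates. For functions which are merely $C^1$, a random perturbation suffices in the plane, and no fixed random perturbation suffices when $m\geq3$.
\end{abstract}

\maketitle

\section{Introduction}

Let $F:\R^m\to\R$ be a $C^1$ function, where $m\geq2$, and fix $\delta_0>0$ and $0<\alpha,\beta<1$. Backtracking gradient descent (Backtracking GD) is the iteration
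\[
z_{n+1}=z_n-\delta(z_n)\nabla F(z_n),
\]
in which $\delta(z)$ is the first number $\delta$ in the list $\delta_0,\beta\delta_0,\beta^2\delta_0,\ldots$ that passes Armijo's test \cite{armijo}:
\[
F(z-\delta\nabla F(z))-F(z)\leq-\alpha\delta\|\nabla F(z)\|^2.
\]
All cluster points of $\{z_n\}$ are critical points of $F$ \cite[Proposition 1.2.1]{bertsekas}. Whether the sequence itself converges is a more delicate matter.

The main theorem of Truong and Nguyen \cite[Theorem 2.1]{TN} shows that if $F$ has at most countably many critical points, then $\{z_n\}$ converges or $\|z_n\|\to\infty$. They conclude that the method converges for most functions, because by Sard's lemma almost every linear perturbation of a $C^2$ function is Morse. In their Question 1 they ask whether the theorem extends to all $C^1$ functions.

The appeal to Sard's lemma needs two derivatives, and a $C^2$ function has a locally Lipschitz gradient. Yet a principal merit of backtracking is that it works without any Lipschitz condition. For such rougher functions, countability of the critical set is not a generic property: for each $\gamma<1$ it fails on an open set of functions with $\gamma$-H\"older gradient (Example \ref{ExampleCantor}).

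We show that the conclusion of the theorem remains generic well beyond its hypothesis. With no assumption on the critical set, it holds for almost every function whose gradient is H\"older of exponent greater than
\[
\gamma_m=\frac{m-2}{m+1}.
\]
An L2 regularisation with random weights and a random centre is enough. The number $\gamma_m$ cannot be lowered by using any other kind of perturbation, since below it non-convergence occurs on an open set of functions.

Section 2 contains the statements, two examples and a comparison with the literature. The proofs are in Section 3, and Section 4 lists what remains open.

\section{Statement of the results and comparison to previous work}

\subsection{Main results}

Let $K\geq1$. A finite or infinite sequence $\{z_n\}$ is a {\bf $K$-descent sequence} for $F$ if each of its steps satisfies
\begin{equation}\label{EqDescent}
\begin{gathered}
\|z_{n+1}-z_n\|\leq K\|\nabla F(z_n)\|,\\
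\|\nabla F(z_n)\|\,\|z_{n+1}-z_n\|\leq K\big(F(z_n)-F(z_{n+1})\big).
\end{gathered}
\end{equation}
A descent sequence is a $K$-descent sequence for some $K$. Backtracking GD satisfies (\ref{EqDescent}) with $K=\max\{\delta_0,1/\alpha\}$. The Inexact and Two-way versions in \cite{TN} also produce descent sequences.

We say that $F$ has the {\bf convergence property} if every infinite descent sequence for $F$ converges or tends to infinity. For such an $F$, whatever the initial point and the parameters, Backtracking GD converges to a critical point or tends to infinity. All three conclusions of \cite[Theorem 2.1]{TN} then hold.

A {\bf flat continuum} of $F$ is a compact connected set with more than one point, on which $F$ is constant and $\nabla F=0$. For $0<\gamma\leq1$, we write $C^{1,\gamma}$ for the space of functions on $\R^m$ with locally $\gamma$-H\"older gradient. The spaces $C^1$ and $C^{1,\gamma}$ carry the topologies given by their usual norms on balls. Polynomials of degree at most $D$ on $\R^m$ form the space $\mathcal P_D$, with the Euclidean norm on the coefficients. We put
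\[
\mu=\frac{(m+1)\gamma-(m-2)}{1+\gamma},
\]
so that $\mu>0$ exactly when $\gamma>\gamma_m$.

\begin{theorem}\label{TheoremMain}
Let $f:\R^m\to\R$ be a $C^1$ function.

1) If $f$ has no flat continuum, then $f$ has the convergence property.

2) Suppose that $f\in C^{1,\gamma}$ with $\gamma>\gamma_m$. Then
\[
f(x)+\sum_{i=1}^m(b_ix_i+d_ix_i^2)
\]
has the convergence property for all $(b,d)\in\R^{2m}$ outside a set of Hausdorff dimension at most $2m-\mu$.

3) Suppose that $f\in C^{1,\gamma}$ with $\gamma>\gamma_m$, and let $k>1/\mu$ be an integer. Then $F=f+P$ has the convergence property for all $P\in\mathcal P_{2k-1}$ outside a set of Hausdorff codimension at least $k\mu-1$. Moreover, there is $\theta=\theta(m,\gamma,k)>0$ such that, for almost every $P\in\mathcal P_{2k-1}$, every descent sequence for $F$ with a limit $z_\infty$ satisfies
\begin{equation}\label{EqError}
\|z_n-z_\infty\|=O\big((F(z_n)-F(z_\infty))^{\theta}\big).
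\end{equation}

4) If $m=2$, then no H\"older condition is needed: $f(x)+\langle b,x\rangle$ has the convergence property for almost every $b\in\R^2$.
\end{theorem}

\begin{remark}
A flat continuum is uncountable, so part 1 contains the convergence statement of \cite{TN}. It is only a mild refinement of that statement, and the new content is in parts 2--4. The codimension in part 3 tends to infinity with $k$. In this sense the exceptional functions have infinite codimension.

Part 2 uses the Kakeya theorem in $\R^3$ of Wang and Zahl \cite{WZ}. The other results do not, so the value of the threshold is established independently of that theorem.
\end{remark}

For the converse, call a $C^1$ function $F$ {\bf oscillating} if for every $\delta_0>0$ the open ball $B(0,2)$ contains a non-convergent sequence with
\begin{equation}\label{EqOsc}
z_{n+1}=z_n-\delta_0\nabla F(z_n),\qquad F(z_{n+1})-F(z_n)\leq-\delta_0\|\nabla F(z_n)\|^2.
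\end{equation}
Along such a sequence the first trial step is always accepted, so it is a Backtracking GD sequence for every $\alpha$ and $\beta$. Being oscillating depends only on the restriction of $F$ to $B(0,2)$, and is preserved when $F$ is multiplied by a positive constant.

\begin{theorem}\label{TheoremSharp}
Let $m\geq3$.

1) If $0<\gamma<\gamma_m$, then $C^{1,\gamma}$ contains a non-empty open set of oscillating functions.

2) For every compact set $\mathcal K\subset C^1$ there is $f\in C^1$ such that $f+g$ is oscillating for all $g\in\mathcal K$.
\end{theorem}

\begin{remark}
A Borel probability measure on $C^1$ has compact sets of mass arbitrarily close to $1$. Hence, when $m\geq3$, any given random perturbation fails with probability close to $1$ for a suitable $C^1$ cost function. Together with part 4 of Theorem \ref{TheoremMain}, this answers the finite-dimensional part of Question 1 in \cite{TN} with ``all'' weakened to ``almost all'': the answer is yes for $m=2$ and no for $m\geq3$.
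\end{remark}

\subsection{Two examples}

\begin{example}[Regularisation]
Let $f\in C^{1,\gamma}$ be bounded below, with $\gamma>\gamma_m$. Draw weights $d_i>0$, as small as desired, and a centre $x^0$ from any distribution with a joint density. The function $f(x)+\sum_id_i(x_i-x_i^0)^2$ has compact sublevel sets. By part 2 of Theorem \ref{TheoremMain}, with probability one Backtracking GD for this function converges to a critical point from {\bf every} initial point.
\end{example}

The next example shows that Theorem \ref{TheoremMain} cannot be obtained by perturbing $f$ into the class treated in \cite{TN}.

\begin{example}[Stably uncountable critical sets]\label{ExampleCantor}
Let $0<\gamma<1$, let $L$ be large, and put
\[
f_n(x)=\sum_{l=0}^nL^{-l(1+\gamma)}\sum_{i=1}^m\cos(L^lx_i),\qquad f=\lim_{n\to\infty} f_n\in C^{1,\gamma}.
\]
We claim that $f+g$ has uncountably many critical points for all $g$ near $0$ in $C^{1,\gamma}$. The argument takes place in a fixed ball, on which we may assume that $\|\nabla g\|<1$ and that $\nabla g$ has a small H\"older constant $\kappa$.

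If $\|\nabla(f_{n-1}+g)\|<L^{-n\gamma}$ on a cube $L^{-n}(2\pi j+[-\pi/2,\pi/2]^m)$ with $j\in\Z^m$, then the maximum of $f_n+g$ on this cube is attained in its interior. With $f_{-1}=0$, this gives a critical point of $f_0+g$. Now let $x$ be a critical point of $f_{n-1}+g$, and let $C=4\pi\sqrt m$. Since $\|\nabla^2f_{n-1}\|\leq2L^{(n-1)(1-\gamma)}$, on $B(x,CL^{-n})$ we have
\[
\|\nabla(f_{n-1}+g)\|\leq(2CL^{\gamma-1}+\kappa C^\gamma)L^{-n\gamma}<L^{-n\gamma}.
\]
This ball contains two of the cubes, and hence two critical points of $f_n+g$ at distance at least $\pi L^{-n}$. We obtain a binary tree. For large $L$ its branches converge to distinct critical points of $f+g$.
\end{example}

\subsection{Comparison to previous work}

Truong has extended the results of \cite{TN} to continuous choices of learning rates \cite{T1}, to unbounded learning rates \cite{T2}, to Banach spaces \cite{T3} and to manifolds \cite{T4}. These papers enlarge the class of algorithms or of spaces, whereas we enlarge the class of cost functions.

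The other general route to convergence for non-convex functions is the \L ojasiewicz inequality. It was used by Absil, Mahony and Andrews \cite{AMA}, from whom the second condition in (\ref{EqDescent}) is taken, and in Kurdyka's form by Attouch, Bolte and Svaiter \cite{ABS}. Semi-algebraic functions with H\"older gradient are treated in \cite{BGPS}, and generic linear perturbations of semi-algebraic functions in \cite{DIL}. Bounds like (\ref{EqError}) are familiar consequences of the \L ojasiewicz inequality. Theorem \ref{TheoremMain} assumes no such inequality and no algebraic structure.

Non-convergence is known for the gradient flow of the Mexican hat \cite{AMA} and for exact line search \cite{BP}. Those cost functions are smooth, so an arbitrarily small linear term makes them Morse. We know of no earlier example in which non-convergence of Backtracking GD survives all small perturbations.

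Several ideas in the proofs are borrowed. Connectedness of cluster sets goes back to Ostrowski \cite{ostrowski} and is also the mechanism in \cite{TN}. Measuring genericity with a finite-dimensional space of perturbations is the viewpoint of Hunt, Sauer and Yorke \cite{HSY}. Part 3 of Theorem \ref{TheoremMain} is a quantitative multijet transversality argument, using nearly critical points in the spirit of Yomdin \cite{yomdin}. Other Sard-type phenomena for $C^1$ functions in the plane were found by Korobkov \cite{korobkov}. The proof of Theorem \ref{TheoremSharp} constructs a perturbation-stable version of Whitney's critical arc \cite{whitney}, and its packing of thin strips is inspired by the thick embeddings of Kolmogorov--Barzdin and Gromov--Guth \cite{GG}.

\section{Proofs of the main results}

\subsection{Above the threshold}

We write $E_h$ for the open $h$-neighbourhood of a set $E$. A bounded set with $\Vol(E_h)=O(h^a)$ as $h\to0$ has Hausdorff codimension at least $a$. In this subsection $0<h<1$ and
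\[
r=h^{1/(1+\gamma)}.
\]
Thus on a ball of radius $O(r)$, the gradient of a $C^{1,\gamma}$ function varies by $O(r^\gamma)$, and the function is within $O(h)$ of its tangent at the centre. We also note that (\ref{EqDescent}) implies
\begin{equation}\label{EqStep}
\|z_{n+1}-z_n\|^2\leq K^2\big(F(z_n)-F(z_{n+1})\big).
\end{equation}

\begin{lemma}\label{LemmaContinuum}
Let $\{z_n\}$ be a descent sequence for a $C^1$ function $F$ which neither converges nor tends to infinity. Then $F(z_n)$ has a finite limit, and $F$ has a flat continuum.
\end{lemma}

\begin{proof}
The sequence has a cluster point and $F(z_n)$ is non-increasing. So $F(z_n)$ converges, $F$ is constant on the cluster set, and $\|z_{n+1}-z_n\|\to0$ by (\ref{EqStep}).

Let $x$ be any cluster point. For every small $\rho>0$, the sequence passes infinitely often from $B(x,\rho)$ to the complement of $B(x,2\rho)$. We stop each passage at its first exit from $B(x,2\rho)$. If $\|\nabla F\|\geq a>0$ on $B(x,2\rho)$, then by (\ref{EqDescent}) each passage lowers $F$ by at least $a\rho/K$, which is impossible. Hence $\nabla F(x)=0$.

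The polygonal paths traced by these passages are connected, uniformly bounded and of diameter at least $\rho$. A subsequence of them converges in the Hausdorff metric to a compact connected set of diameter at least $\rho$. Since the steps tend to $0$, this set consists of cluster points.
\end{proof}

We use the following special case of \cite[Theorem 1.2]{WZ}.

\begin{theorem}[Wang--Zahl]\label{TheoremWZ}
For every $\varepsilon>0$ there is $c>0$ such that the following holds for all small $h$. If $n$ tubes of length $1$ and radius $h$ lie in the unit ball of $\R^3$ and have $h$-separated directions, then their union has volume at least $c\,nh^{2+\varepsilon}$.
\end{theorem}

By dilating and keeping a fixed proportion of the tubes, the same bound holds for tubes of a fixed length in a fixed bounded set, with radius and separation comparable to $h$.

For the next lemma, fix $f\in C^{1,\gamma}$ and integers $k,K\geq1$. Let $A_K(h,\rho)$ be the set of $P\in\mathcal P_{2k-1}$ with $\|P\|\leq K$ for which $F=f+P$ has a finite $K$-descent sequence $z_0,\ldots,z_N$ with
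\[
\|z_0\|\leq K,\qquad\|z_N-z_0\|\geq\rho,\qquad F(z_0)-F(z_N)\leq h.
\]

\begin{lemma}\label{LemmaVolume}
Let $\nu=k+(m+3)k(k-1)/2$. If $r^\gamma\leq\rho\leq1$, then
\[
\Vol\big(A_K(h,\rho)_h\big)\leq C\rho^{-\nu}h^{k\mu-1},
\]
where $C$ does not depend on $h$ or $\rho$.
\end{lemma}

\begin{proof}
Take $P\in A_K(h,\rho)$, and stop its sequence at the first point at distance at least $\rho$ from $z_0$. By (\ref{EqStep}) the sequence stays in a fixed ball. Some coordinate changes by at least $\rho/\sqrt m$. It is enough to treat those $P$ for which this is the first coordinate, which we call $t$.

Call a step slow if $\|\nabla F(z_n)\|\leq2K\sqrt m\,h/\rho$. By (\ref{EqDescent}), the other steps have total length at most $\rho/(2\sqrt m)$. So the projections of the slow segments $[z_n,z_{n+1}]$ to the $t$-axis cover a set $I$ of measure at least $\rho/(2\sqrt m)$. Since $h/\rho\leq r$, a slow step has gradient $O(r)$ and length $O(r)$. Let $U$ be the $r$-neighbourhood of the slow segments. If $\|\tilde P-P\|<h$ and $\tilde F=f+\tilde P$, then
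\[
\nabla\tilde F=O(r^\gamma)\quad\text{and}\quad\tilde F=F(z_0)+O(h)\qquad\text{on }U.
\]

Let $W$ be the set of tuples $(\tilde P,x^1,\ldots,x^k)$ in a large fixed ball such that the first coordinates $t_j$ of the points $x^j$ are at least $\rho/(8k\sqrt m)$ apart and
\begin{equation}\label{EqJets}
\|\nabla\tilde F(x^j)\|\leq Cr^\gamma,\qquad|\tilde F(x^j)-\tilde F(x^1)|\leq Ch\qquad(1\leq j\leq k).
\end{equation}
For $t\in I$, the slice of $U$ at $t$ contains an $(m-1)$-ball of radius $r$. If we choose $t_1,\ldots,t_k\in I$ one after another, the separation requirement always leaves at least half of $I$ available. Hence, for $C$ large, the fibre of $W$ over each $\tilde P$ considered above has volume at least $c(\rho r^{m-1})^k$.

Now fix the points $x^j$. Let $V\subset\mathcal P_{2k-1}$ consist of the polynomials
\[
p_1(t)+\sum_{i=2}^mx_ip_i(t),\qquad\deg p_1\leq2k-1,\quad\deg p_i\leq k-1\ \ (i\geq2).
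\]
The linear map $V\to\R^{k(m+1)}$ which records values and gradients at the $x^j$ is block triangular. Its diagonal blocks are $m-1$ Vandermonde matrices and one confluent Vandermonde matrix with double nodes. Its determinant therefore has absolute value $\prod_{i<j}|t_i-t_j|^{m+3}\geq c\rho^{\nu-k}$.

Conditions (\ref{EqJets}) and the boundedness of $\tilde P(x^1)$ confine the values and gradients of $\tilde P$ to a set of volume $O(r^{km\gamma}h^{k-1})$. Integrating over the cosets of $V$ and then over the points gives
\[
\Vol(W)\leq C\rho^{k-\nu}r^{km\gamma}h^{k-1}.
\]
We divide by $c(\rho r^{m-1})^k$ and use $r^{m\gamma-m+1}h=h^\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremMain}]
1) This follows from Lemma \ref{LemmaContinuum}.

2) Some coordinate is non-constant on any flat continuum. By part 1, a countable union and a permutation of coordinates, it suffices to treat the following set $E$, for a fixed integer $K$ and a fixed non-degenerate compact interval $I$. It consists of the polynomials $P=\sum_i(b_ix_i+d_ix_i^2)$ with $\|P\|\leq K$ such that $f+P$ has a flat continuum in $B(0,K)$ whose projection to the first axis contains $I$.

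Write $x=(t,y)$ and $P=b_1t+d_1t^2+P'(y)$. For each $P'$ of norm at most $K+1$, put $G=f+P'$. Take a grid of cubes of side $r$. Let $\mathcal C(P')$ be the set of those cubes which meet $B(0,K)$ and at whose centre $\|\nabla_yG\|\leq Cr^\gamma$, where $C$ is a large constant. For a given cube, this condition confines the $m-1$ linear coefficients of $P'$ to a ball of radius $Cr^\gamma$ once the quadratic ones are fixed. Hence
\begin{equation}\label{EqCount}
\int\#\mathcal C(P')\,dP'=O(r^{-m+(m-1)\gamma}).
\end{equation}

Define $\Psi(x)=(t,G(x),\partial_tG(x))\in\R^3$. On a cube of $\mathcal C(P')$ with centre $\bar x=(\bar t,\bar y)$ we have $|t-\bar t|\leq r$ and
\[
G(x)=G(\bar x)+\partial_tG(\bar x)(t-\bar t)+O(h),\qquad\partial_tG(x)=\partial_tG(\bar x)+O(r^\gamma).
\]
Let $X$ be the $C'h$-neighbourhood of the union of the images of these cubes under $\Psi$, where $C'$ is another large constant. Each cube contributes a subset of a sheared box of volume $O(r\cdot h\cdot r^\gamma)$. Thus $\Vol(X)=O(r^{2+2\gamma}\#\mathcal C(P'))$.

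Let $(b_1,d_1,P')\in E_h$, and take the flat continuum belonging to an element of $E$ within distance $h$. On this continuum $\nabla_yG=O(h)$, so it is covered by $\mathcal C(P')$. On it we also have, for some bounded constant $c$,
\[
\Psi(x)=(t,\ c-b_1t-d_1t^2,\ -b_1-2d_1t)+O(h).
\]
So $X$ contains the $h$-neighbourhood of the arc on the right, for $t\in I$. The diffeomorphism $(t,v,v')\mapsto(t,\,tv'-2v,\,-v'/2)$ preserves volume and is bi-Lipschitz on bounded sets. It sends the arc to
\[
\{(t,\ b_1t-2c,\ d_1t+b_1/2):t\in I\},
\]
which is a straight segment with direction $(1,b_1,d_1)$.

Apply Theorem \ref{TheoremWZ} to a maximal $h$-separated subset of the slice $\{(b_1,d_1):(b_1,d_1,P')\in E_h\}$. It shows that this slice has area $O(h^{-\varepsilon}\Vol(X))$, uniformly in $P'$. By (\ref{EqCount}),
\[
\Vol(E_h)=O\big(h^{-\varepsilon}r^{2+2\gamma-m+(m-1)\gamma}\big)=O(h^{\mu-\varepsilon})
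\]
for every $\varepsilon>0$. This proves part 2.

3) Suppose that $F=f+P$ lacks the convergence property. A sequence witnessing this has a cluster point but does not converge, while $F(z_n)$ converges. Its late portions show that $P\in\bigcap_hA_K(h,1/K)$ for some integer $K$. By Lemma \ref{LemmaVolume}, each such intersection has codimension at least $k\mu-1$.

Next fix $0<\theta<\min\{(k\mu-1)/\nu,\ \gamma/(1+\gamma)\}$. By Lemma \ref{LemmaVolume} and the Borel--Cantelli lemma, almost every $P$ lies, for each $K$, in only finitely many of the sets $A_K(2^{-i},2^{-i\theta})$. Take such a $P$ and a descent sequence $z_n\to z_\infty$. Choose $K$ so that (\ref{EqDescent}) holds and $\|P\|,\|z_n\|\leq K$, and put $\Delta_n=F(z_n)-F(z_\infty)$.

If $\Delta_n=0$, then $z_n=z_\infty$ by (\ref{EqStep}). Otherwise $2^{-i-1}<\Delta_n\leq2^{-i}$ for some $i$. For large $n$ we have $P\notin A_K(2^{-i},2^{-i\theta})$, so all later iterates lie within $2^{-i\theta}\leq(2\Delta_n)^\theta$ of $z_n$. This proves (\ref{EqError}).

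4) Fix $K$ and rational numbers $t_0<t_1$. Let $E$ be the set of $b$ such that $F_b=f+\langle b,\cdot\rangle$ has a flat continuum $Y_b\subset B(0,K)$ meeting both lines $x_1=t_0$ and $x_1=t_1$. As in part 2, it suffices to show that $E$ is null.

Some component of the part of $Y_b$ in the closed strip between these lines meets both lines. Otherwise that part would split into two disjoint compact sets, each meeting only one line, and $Y_b$ would be disconnected. So we may assume that $Y_b$ lies in the strip. Choose points $p_b=(t_0,u_b)$ and $q_b=(t_1,v_b)$ in $Y_b$.

Since $\nabla f=-b$ on $Y_b$, these continua are pairwise disjoint. Any two of them can be replaced by disjoint polygonal arcs in the strip joining the chosen points. The Jordan curve theorem then gives $(u_b-u_{b'})(v_b-v_{b'})>0$ for $b\neq b'$.

For small $\rho>0$, divide $E$ into $O(1/\rho)$ classes, in each of which $u_b+v_b$ varies by at most $\rho$. If $b,b'$ are in the same class, then $\|p_b-p_{b'}\|\leq\rho$ and $\|q_b-q_{b'}\|\leq\rho$. Let $\omega$ be the modulus of continuity of $\nabla f$ on $B(0,K)$. Then $\|b-b'\|\leq\omega(\rho)$. Also, $p_{b'}$ and $q_{b'}$ are critical points of $F_{b'}$ with equal values, so
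\[
|\langle b'-b,q_b-p_b\rangle|=|F_{b'}(q_b)-F_{b'}(p_b)|\leq2\rho\,\omega(\rho).
\]
As $\|q_b-p_b\|\geq t_1-t_0$, each class lies in a rectangle of area $O(\rho\,\omega(\rho)^2)$. Hence $E$ has outer measure $O(\omega(\rho)^2)$, which tends to $0$ with $\rho$.
\end{proof}

\subsection{Below the threshold}

From now on $m\geq3$. We shall build $f$ so that, for every small $g$, the function $f+g$ has a non-convergent path of critical points along which its value slowly decreases. Near this path there will be sharp local maxima at all scales, and the iterates will jump from one of them to the next.

We use three times the following consequence of the contraction principle. Suppose that $H:[0,\infty)\times[-1,1]\to[-a,a]$ satisfies
\begin{equation}\label{EqContraction}
|H(s,\sigma)-H(s',\sigma')|\leq a\big(b|s-s'|+|\sigma-\sigma'|\big).
\end{equation}
Then the equation $2a\sigma=H(s,\sigma)$ has a unique solution $\sigma(s)\in[-1,1]$, and this solution is $b$-Lipschitz in $s$.

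The first lemma is where three dimensions are needed to avoid crossings. We write $e_1,\ldots,e_m$ for the standard basis, and periodic means $\Z^m$-periodic.

\begin{lemma}\label{LemmaNetwork}
Let $N\geq1$. Consider the graph on $\Z^m\times\{1,\ldots,N\}$ in which distinct vertices $(j,i)$ and $(j',i')$ are joined when $\|j-j'\|_\infty\leq1$. It has a polygonal embedding $\Gamma\subset\R^m$ commuting with integer translations. Moreover, $\Gamma$ can be chosen so that there are $\tau>0$, a smooth periodic function $\eta$, and smooth compactly supported functions $\psi_{(j,i)}=\psi_{(0,i)}(\cdot-j)\geq0$, with the following properties.

1) $\sum_v\psi_v\leq1$. Within distance $2\tau$ of an edge $vv'$ we have $\psi_v+\psi_{v'}=1$, and within distance $2\tau$ of a vertex $v$ we have $\psi_v=1$.

2) $\eta(y+\sigma e_m)=\sigma$ for $y\in\Gamma$ and $|\sigma|\leq\tau$.

3) The functions $\eta$ and $\psi_v$ vanish within distance $\tau$ of $\Z^m$.
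\end{lemma}

\begin{proof}
Up to translation there are finitely many vertices and edges. Place the vertices $(0,i)$ at distinct points of $(0,1)^m$. Let the edges leave each vertex along short segments orthogonal to $e_m$, in distinct directions. Complete each edge by a polygonal arc with two new corners, making the same choice for all its translates.

Since $m\geq3$, a generic choice of the new corners gives an embedding which misses $\Z^m$. It also makes $e_m$ and the directions of the two segments at any corner linearly independent. Thus near each of its points, $\Gamma$ lies in the zero set of an affine function $\ell$ with $\partial_m\ell=1$. Glue these functions by a periodic partition of unity near $\Gamma$, supported away from $\Z^m$. The result $\eta$ has the required properties for small $\tau$.

Let $S_v$ be the union of the closed half-edges at $v$. Decrease $\tau$ so that $S_v$ is at distance more than $5\tau$ from $\Z^m$, from the other vertices, and from the edges not containing $v$. Take smooth functions $\chi_v\geq0$, compatible with translations, which equal $1$ within distance $2\tau$ of $S_v$ and vanish beyond distance $3\tau$. Put $\psi_v=\chi_v/\Xi(\sum_{v'}\chi_{v'})$, where $\Xi$ is smooth and positive, $\Xi(t)\geq t$ for all $t$, and $\Xi(t)=t$ for $t\geq1$.
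\end{proof}

The next lemma is the inductive step. Up to constants, it reduces the gradient along a path by a factor $M$, at the price of shrinking the neighbourhood of the path by a factor $L$, where $M^{m+1}=L^{m-2}$. This relation is the source of $\gamma_m$. It is essential that the correction $w$ does not depend on $g$.

\begin{lemma}\label{LemmaStep}
There is $R\geq10m$, depending only on $m$, with the following property. Let $q\geq R$ be an integer, and put
\[
M=q^{m-2},\quad L=q^{m+1},\quad\epsilon=\frac1{RL},\quad\Omega=\bigcup_{j\in\Z^m}B(\epsilon j,\epsilon/R).
\]
For every smooth $u:\R^m\to\R$ there is a smooth $w:\R^m\to\R$ satisfying 1) and 2).

1) We have $w=0$ on $\Omega$. At every point, $|w|+\|\nabla w\|\leq C_q$ and $\|\nabla^2(u+w)\|\leq\|\nabla^2u\|+C_q$, where $C_q$ depends only on $m$ and $q$.

2) Let $g\in C^1$ satisfy $\|\nabla g(x)-\nabla g(x')\|\leq1$ whenever $\|x-x'\|\leq1$. Let $\zeta:[0,\infty)\to\R^m$ and $c:[0,\infty)\to\R$ be $1$-Lipschitz, and assume that for all $s$
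\begin{equation}\label{EqInput}
(u+g)(\zeta(s))=c(s),\qquad\|\nabla(u+g)\|\leq M/R^2\ \text{ on }B(\zeta(s),R).
\end{equation}
Then there is an $R$-Lipschitz path $\zeta'$ such that, for all $s$, we have $\|\zeta'(s)-\zeta(s)\|\leq R$, the ball $B(\zeta'(s),\epsilon/R)$ misses $\Omega$, and
\[
(u+w+g)(\zeta'(s))=c(s),\qquad\|\nabla(u+w+g)\|\leq R\ \text{ on }B(\zeta'(s),\epsilon/R).
\]
\end{lemma}

\begin{proof}
In this proof, implied constants and the constants $C_0,C_1,A_0,A_1,N,\tau$ depend only on $m$, and not on $R$. The number $R$ is chosen last, large in terms of them. We write $|\varphi|_x=|\varphi(x)|+\|\nabla\varphi(x)\|$.

{\bf Step 1: a lattice of affine functions.} For an affine function $\ell(x)=k_1x_1+\cdots+k_mx_m+k_{m+1}$ with integer coefficients, put
\[
J(\ell)=\sum_{i=1}^{m+1}k_iM^{i-1},\qquad\Theta(\ell)=J(\ell)\,(L^{-1},\ldots,L^{-(m-2)},0,0)\in\R^m.
\]
Let $\Lambda$ be the additive group of pairs $(p,\ell)$ with $p\in\Theta(\ell)+\Z^m$. The last two coordinates of such a point $p$ are integers. We claim that
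\begin{equation}\label{EqSeparation}
(p,\ell)\in\Lambda,\ \ \|p\|<1/L,\ \ |\ell|_x<M\text{ for some }x\quad\Longrightarrow\quad(p,\ell)=0.
\end{equation}
Indeed, the first $m-2$ coordinates of $p$ show in turn that $J(\ell)$ is divisible by $L,L^2,\ldots,L^{m-2}=M^{m+1}$. Since $|k_i|<M$ for $i\leq m$, we get in turn $k_1=\cdots=k_m=0$. Then $|k_{m+1}|<M$, so $k_{m+1}=0$ too. Finally $p\in\Z^m$, so $p=0$.

{\bf Step 2: a path inside strips.} A strip is a pair $((p,\ell),(p',\ell'))$ of elements of $\Lambda$ such that
\[
\|p'-p\|\leq C_0,\qquad|\ell'-\ell|_p\leq C_0,\qquad\langle p'-p,e_{m-1}\rangle\neq0.
\]
To each $(t,\sigma)\in[0,1]\times[-1,1]$, the strip attaches a point and an affine function:
\[
x(t,\sigma)=p+t(p'-p)+\sigma e_m,\qquad\lambda_{t,\sigma}=\ell+t(\ell'-\ell)+A_0\sigma.
\]
We now fix $C_0$ and $A_0$.

Let $g,\zeta,c$ be as in 2). For each integer $i\geq0$, rounding first the slope and then the constant term gives an integer affine function $\ell_i$ with $|\ell_i+g-c(i)|_{\zeta(i)}\leq\sqrt m+1$. Consequently
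\begin{equation}\label{EqRounding}
|\ell_i+g-c(s)|_x=O(1)\quad\text{if }|s-i|\leq1\text{ and }\|x-\zeta(i)\|\leq\sqrt m+4.
\end{equation}
Choose $p_i\in\Theta(\ell_i)+\Z^m$ within distance $\sqrt m$ of $\zeta(i)$, with $\langle p_i,e_{m-1}\rangle\equiv i\pmod 2$. For a suitable $C_0$, each pair $((p_i,\ell_i),(p_{i+1},\ell_{i+1}))$ is then a strip. For $s=i+t$ with $t\in[0,1]$, use this strip to define
\[
H(s,\sigma)=c(s)-\big(g+(1-t)\ell_i+t\ell_{i+1}\big)(x(t,\sigma)).
\]
The definitions agree at integer values of $s$. By (\ref{EqRounding}), $H$ is bounded by some $a=O(1)$ and satisfies (\ref{EqContraction}) with $b=1$.

Put $A_0=2a$, and let $\sigma(s)$ solve $A_0\sigma=H(s,\sigma)$. Set $\xi(s)=x(t,\sigma(s))$ and $\lambda^s=\lambda_{t,\sigma(s)}$. The path $\xi$ is $C_1$-Lipschitz for some $C_1\geq1$, we have $\xi-\zeta=O(1)$, and
\begin{equation}\label{EqXi}
(\lambda^s+g)(\xi(s))=c(s),\qquad|\lambda^s+g-c(s)|_x=O(1)\ \text{ for }x\in B(\xi(s),2).
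\end{equation}

{\bf Step 3: each small cube needs few strips.} Let $\Pi_j=\epsilon(j+[0,1)^m)$. Call a strip active at $j$ if there is $(t,\sigma)$ such that
\begin{equation}\label{EqActive}
x(t,\sigma)\in\Pi_j,\qquad|\lambda_{t,\sigma}-u|_x\leq M/4\ \text{ for all }x\in B(\epsilon j,1).
\end{equation}
This notion involves $u$, but not $g$, $\zeta$ or $c$. We claim that at most $N=O(1)$ strips are active at $j$.

Define the type of a strip to consist of $\ell'-\ell$, $p'-p$ and the last two coordinates of $p$. For an active strip, $p-\epsilon j=O(1)$ and $|\ell'-\ell|_{\epsilon j}=O(1)$. Also $p'-p$ is a bounded element of $\Theta(\ell'-\ell)+\Z^m$. So only $O(1)$ types occur at $j$.

Take two active strips of the same type, and mark the data of the second with bars. Note that $|\langle p'-p,e_{m-1}\rangle|\geq1$. Comparing the last two coordinates of their points in $\Pi_j$ therefore gives
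\begin{equation}\label{EqParameters}
t-\bar t=O(\epsilon),\qquad\sigma-\bar\sigma=O(\epsilon).
\end{equation}
Hence $\|p-\bar p\|=O(\epsilon)<1/L$ and $|\ell-\bar\ell|_{\epsilon j}\leq M/2+O(\epsilon)<M$. By (\ref{EqSeparation}) the two strips coincide, which proves the claim.

{\bf Step 4: definition of $w$.} Apply Lemma \ref{LemmaNetwork} with this $N$. Give each strip active at $j$ its own vertex $v=(j,i)$, and let $\lambda_v$ be one of its functions $\lambda_{t,\sigma}$ satisfying (\ref{EqActive}). Summing over the vertices used in this way, put
\[
w_0(x)=\sum_v\psi_v(x/\epsilon)\big(\lambda_v(x)-u(x)\big),\qquad w(x)=w_0(x)+A_1\epsilon\,\eta(x/\epsilon).
\]
The constant $A_1$ is fixed in Step 5. The term with $v=(j,i)$ is supported in $B(\epsilon j,1)$, and the supports have bounded overlap. So (\ref{EqActive}) bounds $w$ and $\nabla w$, and gives
\[
\nabla^2(u+w)=\Big(1-\sum_v\psi_v(x/\epsilon)\Big)\nabla^2u+O(M\epsilon^{-2}).
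\]
Also $w=0$ on $\Omega$, since $1/R\leq\tau$. This proves 1).

{\bf Step 5: the new path.} Suppose that $\xi(s)\in\Pi_j$. By (\ref{EqInput}) and (\ref{EqXi}), for $x\in B(\epsilon j,1)$ we have
\[
|\lambda^s-u|_x\leq O(1)+(R+1)M/R^2\leq M/4,
\]
because $M\geq R$. So the strip carrying $\xi(s)$ is active at $j$. Let $v(s)$ be its vertex. As in (\ref{EqParameters}), the parameters of $\lambda_{v(s)}$ and $\lambda^s$ differ by $O(\epsilon)$. Hence
\begin{equation}\label{EqVertex}
(\lambda_{v(s)}+g)(\xi(s))=c(s)+O(\epsilon),\qquad\nabla(\lambda_{v(s)}+g)=O(1)\ \text{ on }B(\xi(s),2).
\end{equation}

Put $s_i=i\epsilon/C_1$. Since $\|\xi(s_{i+1})-\xi(s_i)\|\leq\epsilon$, the vertices $v(s_i)$ and $v(s_{i+1})$ are equal or adjacent. During $[s_i,s_{i+1}]$, let $y(s)\in\Gamma$ rest at this vertex or run along the edge at constant speed. Then $\epsilon y$ is $O(1)$-Lipschitz and $\epsilon y-\xi=O(\epsilon)$.

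Let $U=u+w_0+g$. For $s\in[s_i,s_{i+1}]$ and $x\in B(\epsilon y(s),2\tau\epsilon)$, Lemma \ref{LemmaNetwork} gives
\[
U(x)-c(s)=\sum_{v\in\{v(s_i),v(s_{i+1})\}}\psi_v(x/\epsilon)\big(\lambda_v(x)+g(x)-c(s)\big).
\]
By (\ref{EqVertex}), each bracket is $O(\epsilon)$ and has gradient $O(1)$. Thus $U-c(s)=O(\epsilon)$ and $\nabla U=O(1)$ on this ball.

It follows that, for a suitable constant $A_1$, the function
\[
H_1(s,\sigma)=c(s)-U(\epsilon y(s)+\tau\epsilon\sigma e_m)
\]
is bounded by $a=A_1\tau\epsilon/2$ and satisfies (\ref{EqContraction}) with $b=1/\epsilon$. Let $\sigma_1(s)$ solve $A_1\tau\epsilon\sigma=H_1(s,\sigma)$, and set
\[
\zeta'(s)=\epsilon y(s)+\tau\epsilon\sigma_1(s)e_m.
\]
This path is $O(1)$-Lipschitz and within distance $O(1)$ of $\zeta$. Since $\eta(\zeta'(s)/\epsilon)=\tau\sigma_1(s)$, we have $(u+w+g)(\zeta'(s))=c(s)$. Finally, $B(\zeta'(s),\tau\epsilon)$ lies in $B(\epsilon y(s),2\tau\epsilon)$. The latter ball misses $\Omega$ by parts 1 and 3 of Lemma \ref{LemmaNetwork}, and on it $\nabla(u+w+g)=O(1)$. This proves 2).
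\end{proof}

\begin{proof}[Proof of Theorem \ref{TheoremSharp}]
Fix $0<\gamma<\gamma_m$; for part 2 any such value will do. Let $R$ be as in Lemma \ref{LemmaStep}. Take a smooth periodic function $\phi$, supported in $\bigcup_{j\in\Z^m}B(j,1/R)$, with $\phi(x)=-\|x\|^2/2$ for $\|x\|\leq1/(2R)$. Let $C_\phi=\sup\|\nabla\phi\|$. Since $(m-2)/\gamma>m+1$, we can fix $q$ so large that $Q=M/R^3$ satisfies
\[
Q\geq R,\qquad Q\geq1+8RC_\phi,\qquad Q^{1/\gamma}\geq R^3L.
\]
Put $\omega_n=Q^{-n}$ and $A=8R(RQ+C_q)$. Let $\rho_n$ be any positive numbers with
\begin{equation}\label{EqScales}
\rho_0=1,\qquad\rho_{n+1}\leq Q^{-1/\gamma}\rho_n.
\end{equation}
In particular $\rho_n\leq\omega_n^{1/\gamma}$. Let $\mathcal G$ be the set of $g\in C^1$ with $|g|\leq1$, $\|\nabla g\|\leq1$ and
\[
\|\nabla g(x)-\nabla g(x')\|\leq\omega_n\quad\text{whenever }\|x-x'\|\leq\rho_n,\ n\geq1.
\]
We construct $f$ such that $f+g$ is oscillating for every $g\in\mathcal G$. Implied constants may now depend on $m$, $\gamma$ and $q$.

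{\bf Step 1: the function.} Put $f_0(x)=4x_m$. Given $f_{n-1}$, let $w_n$ be the function which Lemma \ref{LemmaStep} provides for $u(x)=f_{n-1}(\rho_nx)/(\rho_n\omega_n)$, and set
\[
f_n(x)=f_{n-1}(x)+\rho_n\omega_n\Big[w_n\Big(\frac x{\rho_n}\Big)+A\epsilon\,\phi\Big(\frac x{\epsilon\rho_n}\Big)\Big].
\]
Then, uniformly on $\R^m$,
\begin{equation}\label{EqIncrements}
f_n-f_{n-1}=O(\rho_n\omega_n),\qquad\|\nabla(f_n-f_{n-1})\|\leq(C_q+AC_\phi)\omega_n.
\end{equation}
So $f=\lim f_n$ is a $C^1$ function, and $\nabla(f-f_n)=O(\omega_n)$. We also have $\nabla^2f_n=O(\sum_{i\leq n}\omega_i/\rho_i)$.

If equality holds in (\ref{EqScales}), then $\omega_n=\rho_n^\gamma$ and $\nabla^2f_n=O(\rho_n^{\gamma-1})$. For $\rho_{n+1}<\|x-x'\|\leq\rho_n$ this gives $\nabla f(x)-\nabla f(x')=O(\rho_n^\gamma)=O(\|x-x'\|^\gamma)$. So in that case $f\in C^{1,\gamma}$.

{\bf Step 2: the paths.} Fix $g\in\mathcal G$, and put $F=f+g$ and $c(s)=1/(1+s)$. We construct $(R/\omega_n)$-Lipschitz paths $\zeta_n$ such that
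\begin{equation}\label{EqInduction}
(f_n+g)(\zeta_n(s))=c(s),\qquad\|\nabla(f_n+g)\|\leq R\omega_n\ \text{ on }B(\zeta_n(s),R\rho_{n+1}).
\end{equation}
For $n=0$ take $\zeta_0(s)=(\sin s)e_1+\sigma(s)e_m$, where $\sigma(s)$ solves
\[
4\sigma=c(s)-g((\sin s)e_1+\sigma e_m).
\]
Here (\ref{EqContraction}) applies with $a=2$ and $b=1$.

To pass from $n-1$ to $n$, apply part 2 of Lemma \ref{LemmaStep} to the rescaled data
\[
\frac{g(\rho_nx)}{\rho_n\omega_n},\qquad\frac{\zeta_{n-1}(\rho_n\omega_ns)}{\rho_n},\qquad\frac{c(\rho_n\omega_ns)}{\rho_n\omega_n}.
\]
Its hypotheses hold because $g\in\mathcal G$, $R/Q\leq1$ and $RQ=M/R^2$. Scaling back gives $\zeta_n$, with $\|\zeta_n-\zeta_{n-1}\|\leq R\rho_n$. The resulting ball about $\zeta_n(s)$ has radius $\rho_n/(R^2L)\geq R\rho_{n+1}$. It misses $\rho_n\Omega$, which contains the support of the newly added $\phi$-term. Hence (\ref{EqInduction}) holds.

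The paths converge uniformly to a path $\zeta$, with $\|\zeta-\zeta_0\|\leq1/2$ and $\zeta-\zeta_n=O(\rho_{n+1})$. For every $n$,
\[
\|\zeta(s)-\zeta(s')\|=O\big(\omega_n^{1/\gamma}+|s-s'|/\omega_n\big).
\]
Choosing $\omega_n$ comparable to $|s-s'|^{\gamma/(1+\gamma)}$, we obtain
\begin{equation}\label{EqHolderPath}
\|\zeta(s)-\zeta(s')\|=O\big(|s-s'|^{1/(1+\gamma)}\big)\qquad\text{for }|s-s'|\leq1.
\end{equation}

{\bf Step 3: the local maxima.} For $n\geq1$ and $s\geq0$, let $x_*$ be a point of $\epsilon\rho_n\Z^m$ nearest to $\zeta_{n-1}(s)$. Let $D(n,s)$ be the closed ball with centre $x_*$ and radius $r_n=\epsilon\rho_n/(2R)$. It lies in $B(\zeta_{n-1}(s),R\rho_n)$. By (\ref{EqIncrements}) and (\ref{EqInduction}),
\begin{equation}\label{EqPeakValue}
x=\zeta(s)+O(\rho_n),\qquad F(x)=c(s)+O(\rho_n\omega_n)\qquad\text{for }x\in D(n,s).
\end{equation}
The ball also lies in $\rho_n\Omega$, where the $w_n$-term vanishes. So on it
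\begin{equation}\label{EqPeakGradient}
\nabla F(x)=-\frac{A\omega_n}{2R}\,\frac{x-x_*}{r_n}+E(x),\qquad E=\nabla(f_{n-1}+g)+\nabla(f-f_n).
\end{equation}
By the choice of $Q$ and $A$,
\[
\|E(x)\|\leq RQ\omega_n+\frac{C_q+AC_\phi}{Q-1}\,\omega_n\leq\frac{A\omega_n}{4R}.
\]

Fix $\delta_0>0$ and put $T(x)=x-\delta_0\nabla F(x)$. Suppose that a point $z'$ satisfies
\begin{equation}\label{EqReach}
\|z'-x\|\leq\frac{\delta_0A\omega_n}{4R}\qquad\text{for all }x\in D(n,s).
\end{equation}
Then the continuous map
\[
x\mapsto x_*+\frac{2Rr_n}{A\omega_n}\Big(E(x)+\frac{z'-x}{\delta_0}\Big)
\]
sends $D(n,s)$ into itself. By Brouwer's theorem it has a fixed point $x$, and (\ref{EqPeakGradient}) gives $T(x)=z'$.

{\bf Step 4: the sequence.} For $k\geq2$ let $n(k)$ be the least $n$ with $\omega_n\leq k^{-1/2}$, and put $D_k=D(n(k),\log k)$. Then $\omega_{n(k)}\geq k^{-1/2}/Q$ and $\rho_{n(k)}\leq k^{-1/(2\gamma)}$. For $z\in D_k$ and $z'\in D_{k+1}$, (\ref{EqHolderPath}) and (\ref{EqPeakValue}) give, uniformly,
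\begin{align*}
\|z-z'\|&=O\big(k^{-1/(1+\gamma)}\big),\\
F(z)-F(z')&=c(\log k)-c(\log(k+1))+O\big(k^{-(1+\gamma)/(2\gamma)}\big)=\frac{1+o(1)}{k\log^2k}.
\end{align*}
Since $1/(1+\gamma)>1/2$, there is $k_0$ such that for $k\geq k_0$ every $z'\in D_{k+1}$ satisfies (\ref{EqReach}) for $D_k$, and
\begin{equation}\label{EqArmijoHolds}
F(z)-F(z')\geq\|z-z'\|^2/\delta_0\qquad(z\in D_k,\ z'\in D_{k+1}).
\end{equation}
In particular $T(D_k)\supset D_{k+1}$. The compact sets
\[
\{z:\ T^i(z)\in D_{k_0+i}\text{ for }0\leq i\leq l\},\qquad l=0,1,2,\ldots,
\]
are therefore non-empty and decreasing. Take $z_0$ in their intersection and put $z_i=T^i(z_0)$. By (\ref{EqArmijoHolds}), this sequence satisfies (\ref{EqOsc}).

We have $\|z_i-\zeta_0(\log(k_0+i))\|\leq1/2+o(1)$ as $k_0+i\to\infty$. Since $\|\zeta_0\|\leq\sqrt2$, the sequence lies in $B(0,2)$ if $k_0$ is large. Its first coordinate has upper limit at least $1/2$ and lower limit at most $-1/2$. Thus $F$ is oscillating.

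{\bf Step 5: choice of the scales.} Let $\chi$ be a smooth compactly supported function equal to $1$ on $B(0,2)$.

For part 1, take equality in (\ref{EqScales}), so that $f\in C^{1,\gamma}$. For all $g$ in a neighbourhood of $0$ in $C^{1,\gamma}$ we have $\chi g\in\mathcal G$. So $f+\chi g$ is oscillating, and hence so is $f+g$.

For part 2, the functions $\chi g$ with $g\in\mathcal K$ and their gradients are bounded by some $C\geq1$, and the gradients are uniformly equicontinuous. We can therefore choose the $\rho_n$ in (\ref{EqScales}) so small that $\chi g/C\in\mathcal G$ for all $g\in\mathcal K$. Then $Cf+g$ agrees with $C(f+\chi g/C)$ on $B(0,2)$, and so is oscillating for every $g\in\mathcal K$.
\end{proof}

\section{Conclusions}

Truong and Nguyen proved that Backtracking GD converges or escapes to infinity when the critical set is countable. We have shown that the same holds for almost every $C^{1,\gamma}$ function when $\gamma>(m-2)/(m+1)$, and that it fails on an open set when $0<\gamma<(m-2)/(m+1)$. For $C^1$ functions it holds almost always in the plane, but not in higher dimensions. The following points are not settled here.

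{\bf Question 1.} What happens at the endpoint $\gamma=\gamma_m$ when $m\geq3$? There $\mu=0$, while Lemma \ref{LemmaStep} loses a constant factor at each scale, so neither argument applies.

{\bf Question 2.} Does almost every isotropic regularisation $\lambda\|x-x^0\|^2$ already suffice for all $\gamma>\gamma_m$? Our proof varies one weight at a time.

{\bf Question 3.} Like \cite[Theorem 2.1]{TN}, Theorem \ref{TheoremMain} concerns all initial points. The initial points in Theorem \ref{TheoremSharp} are specially chosen, and we do not claim that they have positive measure. Is the threshold lower if convergence is required only from almost every initial point?

\end{document}
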